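\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tolaw}{\stackrel{\mathcal L}{\to}\mathcal N(0,1)}
\newcommand{\toP}{\stackrel{P}{\to}}
\newenvironment{pf}{\par\medskip\noindent\underline{Proof}: }{\hfill$\square$\par\medskip}

\begin{document}

\title{\itshape Testing means with undefined labels:\\ the exact moment condition\\ and an asymptotically optimal test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples come from mixtures with known varying mixing-weights, and the means of one component are to be compared. Autin and Pouet proved that their Mixing statistic is asymptotically Gaussian for two components with four moments. We find the exact condition for this to hold for all the weights they allow. With two components, it is that each component lies in the domain of attraction of the normal law. With three or more, it is that each has a finite variance. We then correct the statistic. The corrected test is valid under the original assumptions and is asymptotically at least as powerful as the best linear one. When the components overlap, it needs only second moments and reaches the nonparametric power envelope. The weights need not converge, and for well-conditioned weights the number of components can be any $o(n)$.
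\end{abstract}

\noindent{\it Keywords}: Domain of attraction, missing labels, mixture-models, power envelope, semiparametric efficiency.\\

\noindent{\it AMS Subject Classification}: 62G10, 62G20, 60F05.

\section{Introduction}

Surveys often omit the variable that defines the subpopulations one later wants to compare. The probability that an individual belongs to each subpopulation may still be known, for instance from a census. Each observation then follows a mixture with known weights, and these weights change from one individual to the next.

Autin and Pouet \cite{AP} compare component means in this model with their {\it Mixing test}, built on the linear estimators of Maiboroda \cite{Mai}. Their main theorem concerns two components with finite fourth moments. It says that the statistic is asymptotically standard Gaussian when no coefficient of the estimator dominates the others. The proof (see their Lemma 5) also uses a lower bound of order $n$ on the eigenvalues of the Gram matrix of the weights. We ask two questions. Exactly which components give the Gaussian limit? And how much power can a test reach in this model?

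On the first question, Doronin and Maiboroda \cite{DM} treat any fixed number of components with moments of some order above two, for weights whose averages have nondegenerate limits. That a finite variance is enough essentially goes back to the work of Eicker \cite{Ei} on regression. For infinite variances, exact criteria are known for Student's statistic (Gin\'e, G\"otze and Mason \cite{GGM}) and for self-normalized sums of independent variables (Li et al.\ \cite{Li}). They do not cover the Mixing statistic, whose denominator is made of fitted residuals. Theorem \ref{t1} gives the exact condition. It shows that fitting is harmless with two components and can destroy the limit with three.

On the second question, Maiboroda and Sugakova \cite{MS} build an adaptive test on means, and Kurbucz \cite{Ku} gives the optimal weighting in a related moment model. Maiboroda, Sugakova and Doronin \cite{MSD} study adaptive estimating equations. The closest result is due to Ma and Wang \cite{MW}, who obtain an efficient estimator of the component distributions. Thus the idea that least squares can be improved in this model is not new. In these works the number of components is fixed, and the weights have a fixed law or limiting averages.

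Theorems \ref{t2} and \ref{t3} remove both restrictions. We construct a test that attains the variance bound for arbitrary arrays of weights and any number of overlapping components, as soon as the largest leverage tends to zero (the condition of Huber \cite{Hu}). Only uniformly integrable second moments are used, and fixed components need no smoothness. If the variances of the linear estimators of the means tend uniformly to zero, no test has a better local minimax power.

Section \ref{two} sets out the model. Section \ref{three} describes the tests and proves the three theorems. Section \ref{four} computes the gain in an example, and Section \ref{five} concludes. The lemmas and propositions used in the proofs are gathered in the appendix.

\section{Model and hypothesis testing problem}\label{two}

\subsection{Mixture-models with $M$ components}

Let $X_1,\dots,X_n$ be independent real random variables, where $X_i$ has law
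$$F_i=\sum_{k=1}^M\omega_k(i)P_k ,\qquad M\ge2 .$$
The components $P_k$ are unknown and have finite means $m_k$. The {\it mixing-weights operator} $\Omega=(\omega_k(i))_{i,k}$ is a known $n\times M$ matrix of rank $M$. Its rows $\omega(i)$ are probability vectors and may change with $n$. An independent sample $Y_1,\dots,Y_n$ follows a model of the same kind. Its objects carry a prime, and every assumption is made on each sample separately.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $e_k$ for the unit vectors of $\R^M$. Positive constants $c,C$ do not depend on $n$. Fix a label $l$ and put
$$b=\Omega(\Omega^\top\Omega)^{-1}e_l,\qquad H=\Omega(\Omega^\top\Omega)^{-1}\Omega^\top,\qquad \eps=X-\E X .$$
In the notation of \cite{AP}, $b_i=a_l(i)/n$. Note that $\Omega^\top v=e_l$ if and only if $Hv=b$. Three numbers describe the weights:
$$\delta=\max_i\frac{|b_i|}{|b|},\qquad h=\max_iH_{ii},\qquad g=\max_k\big[(\Omega^\top\Omega)^{-1}\big]_{kk}.$$
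From $b=Hb$ and from convexity we get
$$\delta^2\le h\le g\le 1/\lambda_{\min}(\Omega^\top\Omega).$$
The condition on the weights in the theorem of \cite{AP} is $\delta\to0$.

\subsection{Conditions on the components and examples}

Except in Theorem \ref{t1}, both $M$ and the components may depend on $n$.

\begin{definition}
Condition {\rm(V)} holds if the variances of the components are bounded away from zero and $\sup_{n,k}\int_{|x|>t}x^2dP_k\to0$ as $t\to\infty$.
\end{definition}

\begin{definition}
The overlap condition {\rm(O)} holds if, for every $\eta\in(0,1)$, there are disjoint bounded Borel sets $A_1,\dots,A_J$, probability measures $\nu_j$ on $A_j$ and $\kappa>0$, none depending on $n$, with the following property. For all large $n$ and all $k$, there are numbers $\pi_{kj}\ge\kappa$ such that
$$P_k\Big(\bigcup_jA_j\Big)\ge1-\eta,\qquad \pi_{kj}\nu_j\le P_k|_{A_j}\le(1+\eta)\pi_{kj}\nu_j .$$
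\end{definition}

{\it Fixed components} satisfy (V) if their variances are finite and positive. They satisfy (O) if they have the same null sets. Indeed, take a bounded set of large probability on which all the functions $\log(dP_k/dP_1)$ are bounded. Cut it into finitely many pieces $A_j$ on which they oscillate by at most $\log(1+\eta)$, drop the null pieces, and put $\nu_j=P_1(\cdot\,|A_j)$.

{\it A growing number of components} satisfy (O), by the same argument, if they belong to a tight family whose log-densities are uniformly bounded and equicontinuous on compact intervals. Gaussian laws with parameters in a compact subset of $\R\times(0,\infty)$ are an example. If $\lambda_{\min}(\Omega^\top\Omega)\ge cn/M$, then $h\le g\to0$ for every $M=o(n)$.

\subsection{Hypothesis testing problem}

We test
$$\mathcal H_0:\ m_l=m_l'\qquad\mbox{against}\qquad\mathcal H_1:\ m_l\ne m_l'$$
at level $r\in(0,1)$. Let $\Phi$ be the standard Gaussian distribution function and $q_r=\Phi^{-1}(1-r/2)$.

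If $\psi:\R\to\R^n$ satisfies $H\psi(x)=bx$ for all $x$ and each $\psi_i(X_i)$ is square integrable, then $\sum_i\psi_i(X_i)$ is unbiased for $m_l$. Define
\begin{equation}\label{Vstar}
V^*=\inf\Big\{\sum_i\Var\,\psi_i(X_i):\ H\psi(x)=bx\ \mbox{ for all }x\Big\}.
\end{equation}
Let $V^{\rm lin}$ be the same infimum over linear $\psi$, and let $V=\sum_ib_i^2\Var X_i$. Then $V^*\le V^{\rm lin}\le V$.

\section{Testing procedures and their performances}\label{three}

Two remarks reduce the proofs of Theorems \ref{t1} and \ref{t2} to one normalized sample. First, suppose that for each sample an estimator $\bar m$, a variance estimator $\bar V$ and a deterministic $s>0$ satisfy
\begin{equation}\label{one}
(\bar m-m_l)/s\tolaw,\qquad \bar V/s^2\toP1 .
\end{equation}
Then $(\bar m-\bar m'-m_l+m_l')/(\bar V+\bar V')^{1/2}\tolaw$. To see it, use independence along subsequences on which $s^2/(s^2+s'^2)$ converges.

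Second, all the quantities below are homogeneous in $b$. When working on one sample we may therefore rescale $b$ so that $|b|=1$, and read $m_l$ as $\langle b,\E X\rangle$.

\subsection{Mixing test: $\Delta_m$}

Let $\hat\eps=(I-H)X$ be the vector of residuals. The test of \cite{AP} is $\Delta_m=\one\{|T_m|>q_r\}$, where
$$\hat m=\langle b,X\rangle,\qquad \hat V=\sum_ib_i^2\hat\eps_i^2,\qquad T_m=\frac{\hat m-\hat m'}{(\hat V+\hat V')^{1/2}} .$$
Here $\hat V$ is the variance estimator analysed in their proof, and we keep the sign of the numerator. A ratio with zero denominator is set to zero.

\begin{thm}\label{t1}
Fix $M$ and nondegenerate components with finite means that satisfy $\mathcal H_0$. The convergence $T_m\tolaw$ holds for all sequences of operators with $\delta,\delta'\to0$ if and only if
\begin{itemize}
\item for $M=2$: every component is in the domain of attraction of the normal law;
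\item for $M\ge3$: every component has a finite variance.
\end{itemize}
If $M\ge3$ and one component has infinite variance, then $T_m\toP0$ for some such sequence.
\end{thm}

\begin{rem}
Student's law with two degrees of freedom is thus allowed for two components and not for three. No eigenvalue condition is needed, and $\hat m$ does not even have to be consistent.
\end{rem}

\begin{pf}
{\it Sufficiency.} Let $|b|=1$ and take $s\ge c$ from Lemma \ref{l1}. Since $\hat\eps=\eps-H\eps$, property (\ref{one}) follows once we show
\begin{equation}\label{fit}
\sum_ib_i^2(H\eps)_i^2=o_P(s^2).
\end{equation}
If the variances are bounded, this follows from
\begin{equation}\label{fit2}
\E\sum_ib_i^2(H\eps)_i^2\le C\sum_ib_i^2H_{ii}\le C\min(h,M\delta^2).
\end{equation}

Now let $M=2$ and, say, $l=1$. Put $w=(\omega_2(i))_i$ and $u=w/|w|$. Since $\langle b,w\rangle=0$, the pair $b,u$ is an orthonormal basis of the range of $\Omega$. This range contains $\one=(1,\dots,1)$, so
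\begin{equation}\label{ab}
n^{-1/2}\one=\alpha b+\beta u,\qquad \alpha,\beta>0,\quad\alpha^2+\beta^2=1 .
\end{equation}
We have $H\eps=b\langle b,\eps\rangle+u\langle u,\eps\rangle$, and $\sum_ib_i^4\langle b,\eps\rangle^2=O_P(\delta^2s^2)$. It remains to prove $y\,\E|\langle u,\eps\rangle|=o(s)$, where $y=(\sum_ib_i^2u_i^2)^{1/2}$. We use
\begin{equation}\label{y}
y\le\delta,\qquad y\le1/|w|,\qquad y\le2(n^{-1/2}+\alpha\delta).
\end{equation}
The first two bounds are immediate. The third follows from the first if $\alpha\ge1/2$, and from (\ref{ab}) otherwise.

Write
$$\eps_i=(1-B_i)\xi_i+B_i\zeta_i+(B_i-w_i)(m_2-m_1).$$
Here all variables are independent, $B_i$ is Bernoulli with mean $w_i$, and $\xi_i,\zeta_i$ follow the centred versions of $P_1,P_2$. Put $D_n=n^{-1/2}\E|\sum_i\xi_i|$. The Marcinkiewicz--Zygmund inequality says that, for independent centred $Z_i$, the numbers $\E|\sum Z_i|$ and $\E(\sum Z_i^2)^{1/2}$ agree up to universal factors. Also, $\E(\sum u_i^2\xi_i^2)^{1/2}$ is a concave symmetric function of $(u_i^2)_i$. Hence
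$$\E\Big|\sum_iu_i(1-B_i)\xi_i\Big|\le C\,\E\Big(\frac1n\sum_i\xi_i^2\Big)^{1/2}\le CD_n .$$
Since $\E|\zeta_1|^{3/2}<\infty$ and $w_i\le 1$, we also have
$$\E\Big|\sum_iu_iB_i\zeta_i\Big|\le C\Big(\sum_iu_i^{3/2}w_i\Big)^{2/3}\le C|w|^{1/3}.$$
Thus $\E|\langle u,\eps\rangle|\le C(D_n+|w|^{1/3}+1)$.

Next apply Jensen's inequality twice, first conditionally on $(\xi_i)_i$ and then to the average over permutations of the indices. With Lemma \ref{l1} this gives
$$Cs\ge\E|\langle b,\eps\rangle|\ge\E\Big|\sum_ib_i(1-w_i)\xi_i\Big|\ge\frac{\langle b,\one-w\rangle}{n}\,\E\Big|\sum_i\xi_i\Big|=\alpha D_n .$$
By (\ref{y}) we obtain
$$y\,\E|\langle u,\eps\rangle|\le C\big(n^{-1/2}D_n+\delta s+\delta^{2/3}\big).$$
This is $o(s)$, because $n^{-1/2}D_n\to0$ by the law of large numbers in $L^1$. So (\ref{fit}) holds.

\medskip
{\it Necessity of the domain of attraction.} By symmetry, consider a component $P_k$ of the first sample. Share the rows of $\Omega'$ as equally as possible among $e_1,\dots,e_M$. Give $\Omega$ exactly $N\le n/2$ rows equal to $e_k$. Share its other rows as equally as possible among the $e_j$, $j\ne k$, with $e_l$ replaced by $(e_k+e_l)/2$ if $k\ne l$.

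Then $H$ takes averages over groups of equal rows. Let $\bar X$ be the average of the small group. We have $\hat m=\bar X$ if $k=l$. Otherwise $\hat m$ is twice the average of the mixed group, minus $\bar X$. The large groups have sizes of order $n$ and integrable i.i.d.\ entries. So they contribute $o_P(1)$ to the centred numerator of $T_m$ and to $\hat V+\hat V'$, uniformly in $N$.

Let $N\to\infty$ by unit steps, so slowly that $N=o(n)$ and these contributions are $o_P(1/N)$. Then $\delta,\delta'\to0$. By nondegeneracy, the small group contributes at least $c/N$ to $\hat V$ with probability tending to one. Hence
$$T_m=\pm(1+o_P(1))\,t_N+o_P(1),$$
where $t_N$ is Student's statistic for $N$ observations from $P_k$, centred at $m_k$. The theorem of \cite{GGM} states that Student's statistic is asymptotically $\mathcal N(0,1)$ only if the law is centred and in the domain of attraction of the normal law. This proves the claim.

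\medskip
{\it Necessity of finite variances for $M\ge3$.} Suppose that $P_k$ has infinite variance, and keep $\Omega'$ as above. Let $v=(1/M,\dots,1/M)$. Since $M\ge3$, there is a vector $d$ with zero sum and entries bounded by $1/(2M)$ in absolute value such that $v,e_l,d$ are linearly independent. Build $\Omega$ from
\begin{itemize}
\item[-] a large group $G$, with $K$ rows equal to each of $v\pm K^{-1/2}d$, and one row $v$ if parity requires it;
\item[-] a small group $G_0$, with $N$ rows equal to each of $(v+e_l)/2\pm d$;
\item[-] $M-3$ unit vectors that complete $v,e_l,d$ to a basis.
\end{itemize}
Let $t_i$ be the coefficient of $d$ in row $i$, so that $|t|^2=2N+2$. The range of $\Omega$ has the orthogonal basis formed by $\one_G$, $\one_{G_0}$, $t$ and the indicators of the last $M-3$ rows. It follows that $b=\one_{G_0}/N-\one_G/\#G$. Thus $\delta\le(2N)^{-1/2}$ when $K\ge N$, and
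$$\hat\eps_i=X_i-\bar X_{G_0}-t_i\,\frac{\langle t,X\rangle}{2N+2}\qquad(i\in G_0).$$

Fix $N$ and let $n\to\infty$, so that $K\to\infty$. Let $\varphi$ be the characteristic function of $P_k$. For $i\in G$ we have $F_i\ge P_k/(2M)$. So the characteristic function of $\langle t,X\rangle$ at $x$ has modulus at most
$$\exp\big\{-K\big(1-|\varphi(x/\sqrt K)|\big)/M\big\}.$$
For $x\ne0$ and independent $\xi,\xi'$ with law $P_k$, Fatou's lemma gives
$$K\big(1-|\varphi(x/\sqrt K)|^2\big)=K\,\E\big[1-\cos\big(x(\xi-\xi')/\sqrt K\big)\big]\to\infty .$$
Integrating against the Gaussian law gives $\E\exp(-\langle t,X\rangle^2/2)\to0$. Hence $|\langle t,X\rangle|$, and with it $\hat V$, tends to infinity in probability. The numerator of $T_m$ is tight, so $T_m\toP0$. By a diagonal argument this remains true if $N\to\infty$ slowly enough, and then $\delta\to0$.
\end{pf}

\subsection{Corrected test: $\Delta_c$}

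We subtract from $\hat m$ a centred statistic built from a histogram. Its coefficients are learned on one half of the sample and used on the other, a device due to Schick \cite{Sc}. Slowly refined histograms were used for efficient estimation in another mixture-model by Gassiat, Rousseau and Vernet \cite{GRV}.

Put $\rho=h^{1/6}$, and let $L$ be the largest integer with $2^L\le\rho^{-1/2}$. Cut $\R$ into the half-open dyadic intervals of length $2^{-L}$ contained in $[-L,L)$ and one remaining cell. Let $\phi(x)$ be the vector of indicators of the cells, and put
$$p_i=\E\phi(X_i),\qquad\Sigma_i=\mathrm{diag}(p_i)-p_ip_i^\top,\qquad c_i=\E[X_i\phi(X_i)]-p_i\E X_i .$$
For a matrix $\Gamma$ with rows $\gamma_1,\dots,\gamma_n$, let
$$R(\Gamma)=\sum_i\Var\big(b_iX_i-\langle\gamma_i,\phi(X_i)\rangle\big).$$
Let $\Gamma^\circ$ minimize $R(\Gamma)+\rho|\Gamma|^2$ subject to $\Omega^\top\Gamma=0$. Equivalently, it solves
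\begin{equation}\label{qp}
\min_{\Omega^\top\Gamma=0}\ \sum_i\big[\gamma_i^\top(\Sigma_i+\rho I)\gamma_i-2b_i\langle\gamma_i,c_i\rangle\big].
\end{equation}

To estimate $\Gamma^\circ$ we split the sample. Let the columns of $U$ be an orthonormal basis of the range of $\Omega$. The rows of $U$ satisfy $|U_i|^2=H_{ii}\le h$. A subscript $S$ selects the rows with index in $S$.

\begin{definition}
A random partition of $\{1,\dots,n\}$ into two halves, independent of the data, is {\rm admissible} if each half $S$ satisfies
\begin{equation}\label{adm}
\mathbb P(U_S^\top U_S\succeq I/4)\to1,\qquad \E|U_S^\top v_S|^2\le Ch|v|^2\ \mbox{ for all }v\in\ker H .
\end{equation}
\end{definition}

By Lemma \ref{l2}, an admissible partition exists whenever $h\to0$, and coin tossing gives one when $h\log M\to0$. The two samples are split independently. The procedure has three steps.
\begin{enumerate}
\item For each half $S$, estimate $\E f(X_i)$, for all $i\le n$, by
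$$\omega(i)^\top(\Omega_S^\top\Omega_S)^{-1}\sum_{j\in S}\omega(j)f(X_j).$$
Do this for $f(x)=x$, $\phi(x)$ and $x\phi(x)$. Project the estimate of $p_i$ on the probability simplex, and substitute the estimates in $\Sigma_i$ and $c_i$.
\item Solve (\ref{qp}) with these estimates, and call the solution $\hat\Gamma^S$.
\item For each half put $\tilde\Gamma_S=(I-H_S)(\hat\Gamma^{S^c})_S$, where $H_S$ denotes the orthogonal projection on the range of $\Omega_S$.
\end{enumerate}
We make no correction, that is $\tilde\Gamma=0$, if some $\Omega_S$ has rank less than $M$. We also make none in the {\it exceptional case} where $M=2$ and $h>\delta$.

Let $\hat p_i$ be the estimate of $p_i$ from the half that does not contain $i$, and put
$$\tilde m=\sum_i\big[b_iX_i-\langle\tilde\gamma_i,\phi(X_i)\rangle\big],\qquad
\tilde V=\sum_i\big[b_i\hat\eps_i-\langle\tilde\gamma_i,\phi(X_i)-\hat p_i\rangle\big]^2 .$$
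The Corrected test is $\Delta_c=\one\{|T_c|>q_r\}$, with $T_c=(\tilde m-\tilde m')/(\tilde V+\tilde V')^{1/2}$.

\begin{thm}\label{t2}
Let $M$ and the components depend on $n$. Assume {\rm(V)} and that
\begin{itemize}
\item either $h\to0$, or $M=2$ and $\delta\to0$;
\item either {\rm(O)} holds, or the fourth moments of the components are bounded.
\end{itemize}
Then
$$\frac{\tilde m-\tilde m'-(m_l-m_l')}{(\tilde V+\tilde V')^{1/2}}\tolaw\qquad\mbox{and}\qquad\tilde V\le(1+o_P(1))V^{\rm lin}.$$
Under {\rm(O)}, moreover, $\tilde V/V^*\toP1$.
\end{thm}

So $\Delta_c$ has asymptotic level $r$. Under (O), if $(m_l-m_l')/(V^*+V^{*\prime})^{1/2}\to t$, its power tends to
$$\mathcal P(t)=\Phi(t-q_r)+\Phi(-t-q_r).$$

\begin{rem}
The assumptions of the theorem of \cite{AP} imply those of Theorem \ref{t2}. By Lindeberg's theorem and (\ref{fit2}), the power of $\Delta_m$ is given by the same formula with $V,V'$ in place of $V^*,V^{*\prime}$.
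\end{rem}

\begin{pf}
Let $|b|=1$. Passing to subsequences, we may assume that the exceptional case occurs for no $n$ or for all $n$.

Suppose that it never occurs. Then $h\to0$. Put $s^2=R(\Gamma^\circ)$. The function $\psi(x)=bx-\Gamma^\circ\phi(x)$ satisfies the constraint in (\ref{Vstar}), so $s^2\ge V^*$. Under (O), Proposition \ref{p2} gives $V^*\ge c$. Proposition \ref{p1} therefore yields (\ref{one}) under either assumption on the components.

Let $\psi(x)=b^{\rm lin}x$ attain $V^{\rm lin}$. Since $Hb^{\rm lin}=b$, we have
$$c\le c|b^{\rm lin}|^2\le V^{\rm lin}\le C.$$
Lemma \ref{l3}, with $f_1(x)=x$ and $v_1=b-b^{\rm lin}$, gives $s^2\le(1+o(1))V^{\rm lin}$. Under (O), Lemma \ref{l3} and Proposition \ref{p2}(a) give $\limsup(s^2-V^*)\le\theta(\eta)$ for all small $\eta$. Hence $s^2/V^*\to1$.

In the exceptional case we have $\tilde m=\hat m$, $\tilde V=\hat V$ and $\delta\to0$. Lindeberg's theorem and (\ref{fit2}) give (\ref{one}) with $s^2=V$. It is enough to show that $V/V^*\to1$. Let $l=1$, and let $\sigma_1^2$ be the variance of $P_1$.

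By (\ref{ab}), $\beta u_i\le n^{-1/2}+\delta\le2\delta$. Thus
$$\delta<h=\max_i(b_i^2+u_i^2)\le5\delta^2/\beta^2,$$
and $\beta\to0$. It follows that $|b-n^{-1/2}\one|\to0$ and $n^{-1}\sum_iw_i\le\beta\to0$. Since $\Var X_i=\sigma_1^2+O(w_i)$, we get $V=\sigma_1^2+o(1)$.

On the other hand, every $\psi$ in (\ref{Vstar}) satisfies $\sum_i\omega_1(i)\psi_i(x)=\alpha\sqrt n\,x$. By the Cauchy--Schwarz inequality,
$$\sum_i\Var\,\psi_i(X_i)\ge\sum_i\omega_1(i)\Var_{P_1}\psi_i\ge\frac{\alpha^2n\sigma_1^2}{\sum_i\omega_1(i)}\ge\alpha^2\sigma_1^2 .$$
As $\alpha\to1$, the claim follows.
\end{pf}

\subsection{Power envelope}

The bound $V^*$ was defined through additive unbiased estimators. The next result shows that it limits the power of all tests, even those designed with knowledge of the null components.

\begin{thm}\label{t3}
Assume {\rm(V)}, {\rm(O)}, $g,g'\to0$ and $\mathcal H_0$, and let $t>0$. There are two sequences of alternatives $(P_k^\pm,P_k'^\pm)_k$ with the following properties.
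\begin{itemize}
\item Their densities with respect to $P_k$ and $P'_k$ tend to one uniformly in $k$ and $x$, and
$$m_l^\pm-m_l'^\pm=\pm(t+o(1))(V^*+V^{*\prime})^{1/2}.$$
\item Let a sequence of tests, possibly randomized, have rejection probability at most $r+o(1)$ under $(P_k,P_k')_k$. Then the average of its powers at the two alternatives is at most $\mathcal P(t)+o(1)$.
\item The power of $\Delta_c$ tends to $\mathcal P(t)$ at both alternatives.
\end{itemize}
\end{thm}

\begin{pf}
We follow Le Cam's method (see van der Vaart \cite{vdV}, Chapters 15 and 25). Apply Proposition \ref{p2}(b) to $b/|b|$ and to $b'/|b'|$. Let $\eta\to0$ so slowly that $n\ge n(\eta)$ and $C_\eta\sqrt g\to0$, and likewise for the second sample. On the original scale we then have $|b|^2W/V^*\to1$ and $|b|^2\le CV^*$. With $\sigma^2=V^*+V^{*\prime}$, put
$$P_k^\pm=P_k\pm\frac{t|b|}{\sigma}Q_k,\qquad P_k'^\pm=P_k'\mp\frac{t|b'|}{\sigma}Q_k' .$$
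These have total mass one, and their densities tend uniformly to one. So they are probability measures for large $n$. The difference of the means is $\pm t(|b|^2W+|b'|^2W')/\sigma$, which proves the first claim.

Such perturbations preserve (V) and (O). They change $V^*$ by a factor $1+o(1)$, because $\Var Z=\min_a\E(Z-a)^2$. As $h\le g$, the third claim follows from Theorem \ref{t2}.

The likelihood ratios of the alternatives are $\prod_{i\le2n}(1\pm Z_i)$. Under the null the $Z_i$ are independent, centred and uniformly $o(1)$, and $\sum\E Z_i^2\to t^2$ by Proposition \ref{p2}(b). The logarithms of the ratios are therefore $\pm\sum Z_i-t^2/2+o_P(1)$. By Lindeberg's theorem, the average $\Lambda_n$ of the two ratios converges in law to
$$\Lambda=e^{-t^2/2}\cosh(tZ),\qquad Z\sim\mathcal N(0,1).$$
Since $\E\Lambda_n=\E\Lambda=1$, the sequence $\Lambda_n$ is uniformly integrable. Take $\lambda=e^{-t^2/2}\cosh(tq_r)$. The average power of a test $\Delta$ is
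$$\E[\Delta\Lambda_n]\le\lambda\E\Delta+\E(\Lambda_n-\lambda)_+\le\lambda r+\E(\Lambda-\lambda)_++o(1).$$
Finally, $\lambda r+\E(\Lambda-\lambda)_+=\E[\Lambda\one\{|Z|>q_r\}]=\mathcal P(t)$.
\end{pf}

\section{Numerical comparisons}\label{four}

\subsection{A case where the Mixing test is optimal}

Suppose that $\Omega$ has exactly $M$ distinct rows, as in the experiments of \cite{AP}. Averaging the $\psi_i$ over equal rows does not increase the sum in (\ref{Vstar}), and it turns $\psi(x)$ into $H\psi(x)=bx$. So $V^*=V$. Under the assumptions of Theorem \ref{t3}, the Mixing test is then already optimal.

\subsection{Corrected test versus Mixing test}

One more distinct row is enough to make the loss arbitrarily large. Let $M=2$ and $l=1$. Take $an$ rows $(1,0)$, $an$ rows $(0,1)$ and $(1-2a)n$ rows $(\frac12,\frac12)$. Let $\nu_1,\nu_2$ be laws with mean zero and variance one on disjoint bounded sets. For $0<\tau<1$, put
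$$P_1=(1-\tau)\nu_1+\tau\nu_2,\qquad P_2=\tau\nu_1+(1-\tau)\nu_2 .$$
All the $X_i$ have variance one, so $V^{\rm lin}=V$ and linear reweighting gains nothing.

Here the construction in Proposition \ref{p2} is exact. It gives $V^*=\sum_{j=1}^2[(\Omega^\top D_j^{-1}\Omega)^{-1}]_{11}$, where $D_j$ is the diagonal matrix of the weights of $\nu_j$ in $F_1,\dots,F_n$. Inverting these $2\times2$ matrices, we find
$$nV=2+\frac{1-2a}{2a},\qquad nV^*=2+4\tau(1-\tau)\,\frac{1-2a}{2a}.$$
The constant $2$ corresponds to the Oracle test $\Delta_o$ of \cite{AP}, which knows the labels. So the correction multiplies the cost of the missing labels by $4\tau(1-\tau)$. In particular $V^*/V\to0$ as $a,\tau\to0$.

Table \ref{tab} gives limiting powers computed from these formulas, with $a=r=0.05$. The second sample follows a translate of the same model, and the shift is chosen so that $\Delta_m$ has power one half.

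\begin{table}[h]
\caption{\label{tab}Limiting powers}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Test / $\tau$ & $0.5$ & $0.25$ & $0.1$ & $0.01$\\ \hline\hline
$\Delta_m$ & $0.500$ & $0.500$ & $0.500$ & $0.500$\\ \hline
$\Delta_c$ & $0.500$ & $0.594$ & $0.811$ & $0.989$\\ \hline
$\Delta_o$ & $0.996$ & $0.996$ & $0.996$ & $0.996$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{five}

The fourth moments in the theorem of \cite{AP} can be replaced by a necessary and sufficient condition, and this condition changes between two and three components. The Corrected test keeps the Gaussian limit. Under overlap it recovers all the available local power, even with a growing number of components.

Our results are asymptotic. The values of $\rho$ and $L$ were chosen for the proofs and have not been tuned for moderate samples. Without (O), we prove that $\Delta_c$ does at least as well as the best linear test under fourth moments, but we do not claim that it is optimal.

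\section{Appendix}

Throughout the appendix we consider one sample and take $|b|=1$. The first lemma is a version for mixtures of known results on weighted sums (see Peligrad and Sang \cite{PS}).

\begin{lem}\label{l1}
Let the components be fixed, nondegenerate and in the domain of attraction of the normal law, and let $\delta\to0$. There are numbers $s\ge c$ such that
$$\langle b,\eps\rangle/s\tolaw,\qquad s^{-2}\sum_ib_i^2\eps_i^2\toP1,\qquad\E|\langle b,\eps\rangle|\le Cs .$$
\end{lem}

\begin{pf}
Let $\xi$ have law $P_k$. It is classical that $\xi$ has all moments of order less than two and that, as $t\to\infty$,
$$t\,\E|\xi|\one\{|\xi|>t\}=o\big(\E\min(\xi^2,t^2)\big)$$
(see \cite{Fe}, Section XVII.5, and \cite{CSW}, Lemma 1).

Let $|a|\le A:=\max_k|m_k|$. By nondegeneracy, $\E\min((\xi-a)^2,1)\ge c_0>0$ uniformly in $a$ and $k$. For $t\ge\max(1,2A)$ we have
$$\E\min(\xi^2,t^2)\le(2+2A^2/c_0)\,\E\min((\xi-a)^2,t^2),$$
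$$\E|\xi-a|\one\{|\xi-a|>t\}\le2\,\E|\xi|\one\{|\xi|>t/2\}.$$
The law of $\eps_i$ is a mixture of laws of such variables $\xi-a$. So there is a function $\vartheta(t)\downarrow0$ such that, for all $i,n$ and all large $t$,
\begin{equation}\label{dan}
t\,\E|\eps_i|\one\{|\eps_i|>t\}\le\vartheta(t)\,\E\min(\eps_i^2,t^2).
\end{equation}

The function $s\mapsto\sum_i\E\min(b_i^2\eps_i^2/s^2,1)$ is continuous and vanishes at infinity. It is at least one at $s=\sqrt{c_0}$ once $\delta\le\sqrt{c_0}$. Choose $s\ge\sqrt{c_0}$ where it equals one, and put $Z_i=b_i\eps_i/s$. For fixed $\tau\in(0,1]$, inequality (\ref{dan}) gives
$$\sum_i\E|Z_i|\one\{|Z_i|>\tau\}\le\vartheta(\tau s/\delta)/\tau\to0 .$$
This remains true for some $\tau=\tau_n\to0$.

Put $\bar Z_i=Z_i\one\{|Z_i|\le\tau_n\}$. Then $\sum\E|Z_i-\bar Z_i|\to0$, and hence $\sum|\E\bar Z_i|\to0$. Since $\min(z^2,1)\le|z|$, we also have $\sum\E\bar Z_i^2\to1$. Lindeberg's theorem applies to $\sum\bar Z_i$, this sum is bounded in $L^2$, and $\Var\sum\bar Z_i^2\le\tau_n^2$. The three claims follow.
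\end{pf}

\begin{lem}\label{l2}
If $h\to0$, there is an admissible partition whose law depends only on $\Omega$. If $h\log M\to0$, independent fair coin tosses give an admissible partition.
\end{lem}

\begin{pf}
We use Corollary 1.5 of Marcus, Spielman and Srivastava \cite{MSS}. It states that if $\sum_iU_iU_i^\top=I$ and $|U_i|^2\le h$, then for every $N\ge1$ the indices can be partitioned into blocks $B_1,\dots,B_N$ with
$$\|U_{B_j}^\top U_{B_j}\|\le(N^{-1/2}+h^{1/2})^2 .$$
For $h\le1/100$, take $N$ even between $1/(50h)$ and $1/(25h)$. The bound is then at most $1.44/N$.

Let $S$ be the union of $N/2$ blocks chosen uniformly at random. The matrices $U_S^\top U_S$ and $U_{S^c}^\top U_{S^c}$ are at most $0.72I$ and add up to $I$. So both are at least $0.28I$. If $Hv=0$, the vectors $y_j=U_{B_j}^\top v_{B_j}$ add up to zero. The variance formula for sampling without replacement gives
$$\E|U_S^\top v_S|^2=\frac{N}{4(N-1)}\sum_j|y_j|^2\le\frac{0.72}{N}|v|^2\le36h|v|^2 .$$

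For coin tosses $\sigma_i=\pm1$ we have $\E|U_S^\top v_S|^2=\frac14\sum_i|U_i|^2v_i^2\le h|v|^2/4$. Moreover $2U_S^\top U_S=I\pm\sum_i\sigma_iU_iU_i^\top$. For symmetric $M\times M$ matrices $A_i$, Theorem 4.1 of Tropp \cite{Tr} gives
$$\mathbb P\Big(\Big\|\sum_i\sigma_iA_i\Big\|\ge x\Big)\le2M\exp\Big(-\frac{x^2}{2\|\sum_iA_i^2\|}\Big).$$
With $A_i=U_iU_i^\top$ and $x=1/2$, this is at most $2Me^{-1/(8h)}$, which tends to zero.
\end{pf}

\begin{lem}\label{l3}
Assume {\rm(V)} and $h\to0$. Let $f_1,\dots,f_N$ be fixed functions, and let $v_1,\dots,v_N\in\ker H$ have norms bounded in $n$. Suppose that each $f_j$ is the identity, or that {\rm(O)} holds and each $f_j$ is bounded and Borel. Then
$$R(\Gamma^\circ)\le\sum_i\Var\Big(b_iX_i-\sum_jv_{j,i}f_j(X_i)\Big)+o(1).$$
\end{lem}

\begin{pf}
There are fixed dyadic step functions $\bar f_j$ with compact support that make
$$\limsup_n\max_k\int(f_j-\bar f_j)^2dP_k$$
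as small as we wish. For the identity this follows from (V). For bounded $f_j$, apply (O) and put $\nu=\nu_1+\dots+\nu_J$. Choose $\bar f_j$ close to $f_j$ in $L^2(\nu)$, with $|\bar f_j|\le\sup|f_j|$. For large $n$ the integral is at most $2\int(f_j-\bar f_j)^2d\nu+4\eta\sup f_j^2$.

Since $L\to\infty$, for large $n$ we can write $\bar f_j=\langle y_j,\phi\rangle$ with $|y_j|^2\le C2^L$. The matrix $\Gamma=\sum_jv_jy_j^\top$ satisfies $\Omega^\top\Gamma=0$ and $\rho|\Gamma|^2\le C\rho^{1/2}$. Hence $R(\Gamma^\circ)\le R(\Gamma)+o(1)$.

The sum in the statement is bounded. By the triangle inequality, its square root differs from $R(\Gamma)^{1/2}$ by at most $\sum_j|v_j|\max_k(\int(f_j-\bar f_j)^2dP_k)^{1/2}$. This proves the lemma.
\end{pf}

\begin{prop}\label{p1}
Assume {\rm(V)} and $h\to0$, exclude the exceptional case, and put $s^2=R(\Gamma^\circ)$. If $s\ge c$, or if the fourth moments are bounded, then $\tilde m$ and $\tilde V$ satisfy {\rm(\ref{one})}.
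\end{prop}

\begin{pf}
Write $\Gamma=\Gamma^\circ$. We use $h=\rho^6$, $|b_i|\le\sqrt h$, $\|\Sigma_i\|\le1$, $|c_i|\le C$ and $c\le V\le C$.

\medskip
{\it Step 1: the target coefficients.} Comparison with the zero matrix gives $|\Gamma|^2\le V/\rho$. Let $\Xi$ be the matrix with rows $(\Sigma_i+\rho I)\gamma_i-b_ic_i$. The optimality condition for (\ref{qp}) is $H\Xi=\Xi$. So each row of $\Xi$ has norm at most $\sqrt h\,|\Xi|\le C\sqrt{h/\rho}$, and
\begin{equation}\label{max}
\max_i|\gamma_i|\le C\rho^{-1}\sqrt{h/\rho}=C\rho^{3/2}.
\end{equation}
Put $B=\sum_i\gamma_i^\top\Sigma_i\gamma_i\le|\Gamma|^2$. Since $\Xi$ is orthogonal to $\Gamma$, the Cauchy--Schwarz inequality gives
$$(1+\rho)B\le B+\rho|\Gamma|^2=\sum_ib_i\langle\gamma_i,c_i\rangle\le\sqrt{VB}.$$
Therefore
\begin{equation}\label{floor}
s\ge\sqrt V-\sqrt B\ge\frac{\rho}{1+\rho}\sqrt V\ge c\rho .
\end{equation}

{\it Step 2: their estimation.} Let $\mathcal E$ be the event that $U_S^\top U_S\succeq I/4$ for both halves, and condition on a partition in $\mathcal E$. The estimate of $\E f(X_i)$ is unbiased, because $\E f(X_j)$ is linear in $\omega(j)$. The squares of its coefficients add up to $U_i^\top(U_S^\top U_S)^{-1}U_i\le4h$. So its mean squared error is at most $4h\max_j\E|f(X_j)|^2\le Ch$.

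Projection on the simplex does not increase the error. It also ensures that $\hat\Sigma_i\succeq0$ and $\|\hat\Sigma_i-\Sigma_i\|\le3|\hat p_i-p_i|$. For either half and every $i$ we obtain
$$\E\big(|\hat p_i-p_i|^2+\|\hat\Sigma_i-\Sigma_i\|^2+|\hat c_i-c_i|^2\big)\le Ch .$$
Subtract the optimality conditions for $\hat\Gamma^S$ and $\Gamma$, and take the inner product with $\hat\Gamma^S-\Gamma$. This gives
$$\rho^2|\hat\Gamma^S-\Gamma|^2\le\sum_i\big|b_i(\hat c_i-c_i)-(\hat\Sigma_i-\Sigma_i)\gamma_i\big|^2 .$$
The right side has conditional expectation at most $Ch(1+|\Gamma|^2)\le C\rho^5$. On $\mathcal E$ we also have
$$|\tilde\Gamma_S-\Gamma_S|\le|\hat\Gamma^{S^c}-\Gamma|+|H_S\Gamma_S|,\qquad|H_S\Gamma_S|\le2|U_S^\top\Gamma_S| .$$
Now average over the partition and apply (\ref{adm}) to each column of $\Gamma$. We get
\begin{equation}\label{est}
\E\big[|\tilde\Gamma-\Gamma|^2\one_{\mathcal E}\big]\le C\rho^3+Ch|\Gamma|^2\le C\rho^3 .
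\end{equation}

{\it Step 3: linearization.} Put $Z_i=b_i\eps_i-\langle\gamma_i,\phi(X_i)-p_i\rangle$. These variables are independent and centred, and $\sum\E Z_i^2=s^2$. Since $\Omega^\top\tilde\Gamma=0$ and $p_i$ is linear in $\omega(i)$, we have $\sum_i\langle\tilde\gamma_i,p_i\rangle=0$. Thus
$$\tilde m-m_l=\sum_iZ_i-\sum_i\langle\tilde\gamma_i-\gamma_i,\phi(X_i)-p_i\rangle .$$
Given the partition and the data in $S^c$, the part of the last sum over $S$ is centred, with variance at most $|\tilde\Gamma_S-\Gamma_S|^2$. By (\ref{est}) and (\ref{floor}), that sum is $O_P(\rho^{3/2})=o_P(s)$.

Write $\tilde V=\sum\tilde Z_i^2$, where $\tilde Z_i$ is the bracket in its definition. Then
$$\tilde Z_i-Z_i=-b_i(H\eps)_i-\langle\tilde\gamma_i-\gamma_i,\phi(X_i)-\hat p_i\rangle+\langle\gamma_i,\hat p_i-p_i\rangle .$$
By (\ref{fit2}) and Step 2,
$$\sum_i(\tilde Z_i-Z_i)^2=O_P(h+\rho^3+h/\rho)=o_P(s^2).$$

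{\it Step 4: Lindeberg's condition.} By (\ref{max}) and (\ref{floor}), $|Z_i-b_i\eps_i|=o(s)$ uniformly. So for $\tau>0$ and large $n$,
$$\frac1{s^2}\sum_i\E Z_i^2\one\{|Z_i|>\tau s\}\le\frac4{s^2}\max_i\E\,\eps_i^2\one\Big\{|\eps_i|>\frac{\tau s}{2\sqrt h}\Big\}.$$
If $s\ge c$, this tends to zero by (V). With bounded fourth moments it is at most $Ch/(\tau^2s^4)\le C\rho^2/\tau^2$, which also tends to zero. Lindeberg's condition implies both $\sum Z_i/s\tolaw$ and $\sum Z_i^2/s^2\toP1$. Step 3 completes the proof.
\end{pf}

\begin{prop}\label{p2}
Assume {\rm(V)} and {\rm(O)}. Then $V^*\ge c$ for large $n$. Moreover, there is a function $\theta(\eta)$ tending to zero with $\eta$ such that the following holds. For each small $\eta$ there are $n(\eta)$ and $C_\eta$ such that, for $n\ge n(\eta)$, some $W\in[V^*-\theta(\eta),V^*]$ has these two properties.
\begin{itemize}
\item[(a)] There are finitely many bounded Borel functions $f_j$, depending only on $\eta$, and vectors $v_j\in\ker H$ with $|v_j|\le C_\eta$, such that
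$$\sum_i\Var\Big(b_iX_i-\sum_jv_{j,i}f_j(X_i)\Big)\le W+\theta(\eta).$$
\item[(b)] There are signed measures $Q_k\ll P_k$ of total mass zero, with $|dQ_k/dP_k|\le C_\eta\sqrt g$, such that the measures $G_i=\sum_k\omega_k(i)Q_k$ satisfy
$$\sum_ib_i\int x\,dG_i=W,\qquad\frac W{1+\eta}\le\sum_i\int\Big(\frac{dG_i}{dF_i}\Big)^2dF_i\le W .$$
\end{itemize}
\end{prop}

\begin{pf}
{\it Step 1: a common part.} By (V), there is $\eta_0>0$ such that no component has an atom of mass at least $1-\eta_0$. Apply (O) with $\eta_0$ and put $\mu=\kappa\sum_j\nu_j$. This fixed measure has bounded support and is not concentrated at one point. For large $n$ it satisfies $\mu\le F_i$ for all $i$. Every $\psi$ in (\ref{Vstar}) has $|\psi(x)-\psi(y)|\ge|x-y|$. Writing each variance as a double integral, we get
$$V^*\ge\frac12\iint(x-y)^2d\mu(x)\,d\mu(y)>0 .$$

{\it Step 2: a quadratic problem.} Now apply (O) with $\eta\le\mu(\R)/2$. Put $A=\bigcup_jA_j$ and $\nu=\sum_j\nu_j$. Let $D_j$ be the diagonal matrix with entries $\sum_k\omega_k(i)\pi_{kj}\in[\kappa,1]$. For $x\in A_j$ put $D(x)=D_j$, and call its entries $d_i(x)$. Then
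\begin{equation}\label{sand}
d_i\,\nu\le F_i|_A\le(1+\eta)\,d_i\,\nu .
\end{equation}
For $y$ in the range of $\Omega$, the minimizer of $\chi^\top D_j\chi$ subject to $H\chi=y$ is
$$T_jy=D_j^{-1}\Omega(\Omega^\top D_j^{-1}\Omega)^{-1}\Omega^\top y .$$
Comparison with $\chi=y$ gives $|T_jy|\le\kappa^{-1/2}|y|$.

For $a$ in the range of $\Omega$ and $x\in A_j$, put
$$z(x)=(\Omega^\top D_j^{-1}\Omega)^{-1}\Omega^\top(bx-a),\qquad\chi(x)=T_j(bx-a)=D_j^{-1}\Omega z(x).$$
Choose $a$ to minimize the strictly convex quadratic function
$$\int\chi^\top D\chi\,d\nu=\int\langle\Omega z(x),bx-a\rangle\,d\nu(x),$$
and call the minimum $W$. The gradient in $a$ is $-2\Omega\int z\,d\nu$. Therefore
\begin{equation}\label{foc}
\int z\,d\nu=0,\qquad W=\int x\,\langle\Omega z(x),b\rangle\,d\nu(x).
\end{equation}

Let $\psi$ be as in (\ref{Vstar}), and put $\bar\psi_i=\E\psi_i(X_i)$. Then $H(\psi(x)-\bar\psi)=bx-H\bar\psi$. By (\ref{sand}) and the two minimizations,
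$$\sum_i\Var\,\psi_i(X_i)\ge\int(\psi-\bar\psi)^\top D(\psi-\bar\psi)\,d\nu\ge W .$$
So $W\le V^*\le C$. We also have
$$2W\ge\sum_i\int_A\chi_i^2\,dF_i\ge\int_A|\chi|^2d\mu\ge\int_A|bx-a|^2d\mu(x),$$
and $\mu(A)\ge\mu(\R)-\eta\ge\mu(\R)/2$. Hence $|a|\le C$, with $C$ independent of $\eta$.

\medskip
{\it Step 3: proof of (a).} Put
$$\psi(x)=bx-\sum_j\one_{A_j}(x)(I-T_j)(bx-a).$$
This has the required form, with the functions $x\one_{A_j}(x)$ and $\one_{A_j}(x)$. The corresponding vectors $(I-T_j)b$ and $-(I-T_j)a$ lie in $\ker H$ and have norms at most $C_\eta$.

We have $\psi-a=\chi$ on $A$ and $\psi(x)=bx$ off $A$. Thus
$$\sum_i\Var\,\psi_i(X_i)\le(1+\eta)W+\sum_i\int_{A^c}(b_ix-a_i)^2dF_i\le W+\theta(\eta),$$
where
$$\theta(\eta)=C\eta+2\sup\Big\{\int_Ex^2dP_k:\ n,\ k,\ P_k(E)\le\eta\Big\}.$$
By (V), $\theta(\eta)\to0$ as $\eta\to0$. This proves (a), and also $V^*\le W+\theta(\eta)$.

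\medskip
{\it Step 4: proof of (b).} Put $Q_k=z_k\,\nu$, so that $G_i=(\Omega z)_i\,\nu=d_i\chi_i\,\nu$. The zero total mass and the identity for $W$ are the two parts of (\ref{foc}). The bounds on $\sum_i\int(dG_i/dF_i)^2dF_i$ follow from (\ref{sand}) and $W=\sum_i\int d_i\chi_i^2d\nu$. Finally, since $A$ is bounded,
$$|z_k|\le\sqrt g\,|\Omega z|\le\sqrt g\,|\chi|\le C_\eta\sqrt g\quad\mbox{on }A .$$
As $P_k\ge\kappa\nu$, this gives the bound on $dQ_k/dP_k$.
\end{pf}

\end{document}
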